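# A SHORT PROOF OF THE P-*th* ORDER OPTIMALITY CONDITIONS FOR DEGENERATE INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the first- and second-order necessary conditions of Brezhneva and Tret'yakov for finite dimensional problems with a $C^2$ objective function and $p$-regular $C^{p+1}$ inequality constraints whose derivatives of order less than $p$ vanish at the solution. The proof uses only Taylor's formula and linear algebra. It needs no Lyusternik-type theorem, implicit function theorem or theorem of the alternative, and it allows the order $p$ to depend on the constraint. Under the same assumptions, we derive the corresponding sufficient conditions, with quadratic growth. We also give short proofs of the first-order multiplier rules for $C^p$ constraints that are $p$-regular in one direction. Only the rule with slack variables uses the classical implicit function theorem.

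**Keywords:** optimality conditions, degeneracy, $p$-regularity, parabolic arcs, Karush-Kuhn-Tucker conditions

**AMS Subject Classification:** 90C46, 90C30.

## 1. Introduction

Let $x^*$ be a feasible point of the problem

$$\underset{x\in\mathbb{R}^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g_1(x)\ge 0,\dots,g_m(x)\ge 0,\tag{1}$$

with smooth real-valued data. If $x^*$ is a local minimizer and the active gradients are linearly independent (LICQ), then the Karush-Kuhn-Tucker (KKT) theorem expresses $f'(x^*)$ as a nonnegative combination of these gradients. When the gradients vanish, such an expression need not exist. Brezhneva and Tret'yakov [4] showed that, under a $p$-regularity assumption, the vectors $g_i^{(p)}(x^*)[h]^{p-1}$ can take their place.

The *goal of this paper* is a simpler proof of [4, Theorem 3.4]. We take it as the main theorem of [4], since it gives both first- and second-order necessary conditions for every $p\ge2$. Theorem 3.1 below contains it with no additional hypothesis.

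The proof in [4] treats the three conclusions of the theorem separately. It obtains the multipliers from Farkas' lemma, and the second-order inequality from a curve on the boundary of the feasible set. That curve comes from the generalized Lyusternik theorem, a central result of the $p$-regularity theory (see [2]).

We use only parabolas $x^*+th+t^2z$ along which the constraints hold strictly. Strict feasibility can be read off from Taylor coefficients that are affine in $z$, and $p$-regularity says that these coefficients can be prescribed freely. The theorem then reduces to one identity between affine functions. Its linear part is the multiplier rule, and its constant term is the second-order condition. Parabolic arcs are a classical tool, which we take from Ben-Tal [3]. The use of linear algebra in place of Farkas' lemma follows the proof of the regular KKT theorem in [6].

Section 2 contains the definitions and two lemmas, and Section 3.1 completes the proof of the main theorem. The remaining sections are not needed for that proof. Section 3.2 recovers the first-order conditions of [4, Theorems 3.5, 3.6, 3.10, 3.11], and Section 4 the sufficient conditions of [4, Theorems 4.3, 4.8]. Examples appear in Section 5, and Section 6 discusses related work.

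**Notation.** We translate so that $x^*=0$ and $f(0)=0$. By continuity, inactive constraints hold near $0$, so we discard them and assume that all $g_i(0)=0$. We write $B[h]^r$ for a symmetric multilinear form $B$ with $r$ of its arguments equal to $h$. Gradients are row vectors. Smoothness is required only in a neighborhood of $0$.

## 2. Definitions and two elementary lemmas

### 2.1. Main definitions

Throughout the paper, $f\in C^1$, and there are integers $p_i\ge1$ such that

$$g_i\in C^{p_i},\qquad g_i^{(r)}(0)=0,\quad r=0,\dots,p_i-1,\quad i=1,\dots,m.\tag{2}$$

The *completely degenerate case* of [4] is $p_1=\dots=p_m=p\ge2$. Put

$$P_i(v)=\frac1{p_i}\,g_i^{(p_i)}(0)[v]^{p_i},\qquad a_i=P_i'(h)=g_i^{(p_i)}(0)[h]^{p_i-1},$$

where the direction $h$ will be clear from the context. As in [4], let

$$A_f=\{h\mid f'(0)h\ge0\},\qquad A_g=\{h\mid P_i(h)\ge0,\ i=1,\dots,m\},$$

$$K=A_g\cap\operatorname{Ker}f'(0),\qquad I_0(h)=\{i\mid P_i(h)=0\}\quad(h\in A_g).$$

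**Definition 2.1.** *The mapping $g$ is $p$-regular with respect to $h\in A_g$ if the family $a_i$, $i\in I_0(h)$, is linearly independent or empty. It is $p$-regular if this holds for every nonzero $h\in A_g$.*

These are Definitions 3.1, 3.2, 4.6 and 4.7 of [4]. The exclusion of $h=0$ is implicit there, since $a_i=0$ when $h=0$ and $p_i\ge2$.

The *$p$-factor-Lagrange function* and the rescaled multipliers are

$$L_p(x,h,\lambda)=f(x)-\sum_{i\in I_0(h)}\lambda_i\,g_i^{(p_i-1)}(x)[h]^{p_i-1},\qquad \tilde\lambda_i=\frac{2\lambda_i}{p_i(p_i+1)}.$$

For second-order conditions we assume, as in [4], that

$$f\in C^2,\qquad g_i\in C^{p_i+1},\quad i=1,\dots,m.\tag{3}$$

For a fixed $h$, we then define the affine functions

$$\ell_0(z)=f'(0)z+\frac12f''(0)[h]^2,\qquad \ell_i(z)=a_iz+\frac{g_i^{(p_i+1)}(0)[h]^{p_i+1}}{p_i(p_i+1)}.$$

Directly from these definitions, for all $\lambda$ and $z$,

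$$\ell_0(z)-\sum_{i\in I_0(h)}\lambda_i\ell_i(z)=\frac{\partial L_p}{\partial x}(0,h,\lambda)\,z+\frac12\,\frac{\partial^2L_p}{\partial x^2}(0,h,\tilde\lambda)[h]^2.\tag{4}$$

### 2.2. Two lemmas

**Lemma 2.2.** *Let* (2) *and* (3) *hold, and fix $h,z\in\mathbb{R}^n$. As $t\downarrow0$ and $v\to h$,*

$$t^{-1}f(tv+t^2z)=f'(0)v+t\,\ell_0(z)+o(t),\tag{5}$$

$$(p_i-1)!\,t^{-p_i}g_i(tv+t^2z)=P_i(v)+t\,\ell_i(z)+o(t).\tag{6}$$

*Proof.* By Taylor's formula and (2), the left side of (6) equals

$$P_i(v+tz)+t\,\frac{g_i^{(p_i+1)}(0)[v+tz]^{p_i+1}}{p_i(p_i+1)}+o(t).$$

Here $P_i(v+tz)=P_i(v)+tP_i'(v)z+O(t^2)$, while $P_i'(v)\to a_i$ and $v+tz\to h$. This gives (6). The same computation for $f$, with order $1$, gives (5). ∎

**Lemma 2.3.** *Let $\ell_i$, $i\in J$, be a possibly empty family of affine functions on $\mathbb{R}^n$ with linearly independent linear parts. Suppose that an affine function $\ell_0$ is nonnegative wherever all $\ell_i$, $i\in J$, are positive. Then $\ell_0=Q+\sum_{i\in J}\lambda_i\ell_i$ with constants $Q\ge0$ and $\lambda_i\ge0$.*

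*Proof.* Complete the functions $y_i=\ell_i(z)$, $i\in J$, to an affine coordinate system $(y,u)$ on $\mathbb{R}^n$, and write

$$\ell_0=Q+\sum_i\lambda_iy_i+\sum_j\mu_ju_j.$$

This expression is nonnegative for all $y_i>0$ and all real $u_j$. Letting $u_j\to\pm\infty$ gives $\mu_j=0$. Letting $y_i\to+\infty$ gives $\lambda_i\ge0$, and letting $y\to0$ gives $Q\ge0$. ∎

## 3. Necessary optimality conditions

### 3.1. The main theorem

With all $p_i=p\ge2$, the following statement is Theorem 3.4 of [4].

**Theorem 3.1** (First- and second-order necessary conditions). *Let* (2) *and* (3) *hold, and let $g$ be $p$-regular. If $0$ is a local minimizer of* (1), *then*

$$A_g\subset A_f.\tag{7}$$

*Moreover, for every nonzero $h\in K$ there are multipliers $\lambda_i=\lambda_i(h)\ge0$, $i\in I_0(h)$, such that*

$$\frac{\partial L_p}{\partial x}(0,h,\lambda)=f'(0)-\sum_{i\in I_0(h)}\lambda_i\,g_i^{(p_i)}(0)[h]^{p_i-1}=0,\tag{8}$$

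$$\frac{\partial^2L_p}{\partial x^2}(0,h,\tilde\lambda)[h]^2\ge0.\tag{9}$$

*Proof.* Fix a nonzero $h\in A_g$ with $f'(0)h\le0$. Take any $z$ such that $\ell_i(z)>0$ for all $i\in I_0(h)$. Such vectors exist by $p$-regularity.

For each constraint, either $P_i(h)>0$, or $P_i(h)=0$ and $\ell_i(z)>0$. By (6) with $v=h$, the point $th+t^2z$ is therefore feasible for all small $t>0$. Local minimality and (5) give

$$0\le f'(0)h+t\,\ell_0(z)+o(t).$$

It follows that $f'(0)h=0$, which proves (7), and then that $\ell_0(z)\ge0$.

Lemma 2.3 now gives $\lambda_i\ge0$ for which the left side of (4) is a nonnegative constant function of $z$. The vanishing of its linear part is (8), and the sign of its constant term is (9). ∎

### 3.2. First-order conditions in the general case

For the multiplier rule alone, assumption (3) is unnecessary, and rays can replace the parabolas.

**Theorem 3.2** (Nonnegative multipliers). *Let* (2) *hold, let $0$ be a local minimizer of* (1), *and let $g$ be $p$-regular with respect to some $h\in A_g$. If $f'(0)h=0$ or $-h\in A_g$, then* (8) *holds with some $\lambda_i\ge0$.*

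*Proof.* Take any $z$ with $a_iz>0$ for all $i\in I_0(h)$. For small $\varepsilon>0$, all the numbers $P_i(h+\varepsilon z)$ are positive. By Taylor's formula, $t(h+\varepsilon z)$ is then feasible for small $t>0$, so

$$f'(0)(h+\varepsilon z)\ge0.$$

Since such $z$ exist, $f'(0)h\ge0$. If $-h\in A_g$, the same reasoning applies to $-h$, because $I_0(-h)=I_0(h)$ and the $a_i$ change at most in sign. Thus $f'(0)h=0$ under either hypothesis, and hence $f'(0)z\ge0$. Apply Lemma 2.3 to the linear functions $f'(0)z$ and $a_iz$. ∎

If all $P_i(h)=0$, then $-h\in A_g$, and we obtain [4, Theorem 3.11]. The case of all $p_i=1$ and $h=0$ is the KKT theorem under the LICQ.

The other first-order results of [4, Section 3.2] are obtained through equalities with slack variables. They follow from the next theorem, whose proof uses the blowing-up idea of [7].

**Theorem 3.3** (Multipliers for equalities). *Let* (2) *hold, and let $0$ be a local minimizer of $f$ subject to $g_1=\dots=g_m=0$. Suppose that $P_i(h)=0$ for all $i$ and that $a_1,\dots,a_m$ are linearly independent. Then $f'(0)$ is a linear combination of $a_1,\dots,a_m$.*

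*Proof.* Replacing $h$ by $-h$ if necessary, assume that $f'(0)h\le0$. For $t\ne0$, put

$$G_0(t,v)=t^{-1}f(tv)-f'(0)h+t,\qquad G_i(t,v)=(p_i-1)!\,t^{-p_i}g_i(tv),$$

and let $G_0(0,v)=f'(0)(v-h)$ and $G_i(0,v)=P_i(v)$. Then $G(0,h)=0$. Taylor's formula for the functions and their gradients shows that $G$ and $\partial G/\partial v$ are continuous near $(0,h)$.

The rows of $\partial G/\partial v\,(0,h)$ are $f'(0),a_1,\dots,a_m$. If the conclusion fails, this matrix has full row rank. Under these conditions, the classical implicit function theorem [12, 5.2.4], applied on a complement of the kernel, gives $v(t)\to h$ with $G(t,v(t))=0$. For small $t>0$, the point $tv(t)$ satisfies the equalities, and

$$f(tv(t))=t\,(f'(0)h-t)<0.$$

This contradicts local minimality. ∎

To obtain [4, Theorem 3.10], apply Theorem 3.3 in the variables $(x,s)$ to the functions $F_i,\widetilde F_i$ of that theorem. They arise from $g_i(x)-s_i^{2q}$ by an invertible linear transformation. Their common zeros therefore have feasible $x$, so $(0,0)$ is a local minimizer of $f$ on this zero set. Conditions (59) and (60) of [4] are our (2) and $P_i(h)=0$, and the conclusion is (61) of [4]. For $p=2$, the $x$- and $s$-components of the conclusion give [4, Theorem 3.5], and the choice $h_s=0$ gives [4, Theorem 3.6].

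## 4. Sufficient conditions for optimality

In Theorem 3.1, expansion (6) led from a direction in $A_g$ to a feasible point. We now use it to pass from a feasible point to a direction in $A_g$. The result contains [4, Theorems 4.3 and 4.8], whether an "isolated" minimizer means a strict one or a locally unique one.

**Theorem 4.1** (Sufficient conditions). *Let* (2), (3) *and* (7) *hold, and let $g$ be $p$-regular. Suppose that for every unit vector $h\in K$ there are $\lambda_i\ge0$ satisfying* (8) *and satisfying* (9) *strictly. Then:*

1. *there is $\beta>0$ such that $f(x)\ge\beta\|x\|^2$ for all feasible $x$ near $0$;*
2. *some neighborhood of $0$ contains no other local minimizer of* (1).

*Proof.* In both parts we consider nonzero feasible points $x_k\to0$. We put $t_k=\|x_k\|$ and pass to a subsequence with $x_k/t_k\to h$. By (6) with $z=0$, we have $h\in A_g$. If $h\in K$, the hypothesis and (4) give

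$$\ell_0=Q+\sum_{i\in I_0(h)}\lambda_i\ell_i,\qquad Q>0.\tag{10}$$

(1) If the first assertion fails, we can choose $x_k$ with $f(x_k)<t_k^2/k$. Then $f'(0)h\le0$, so $h\in K$ by (7). Take $\varepsilon>0$ with $\varepsilon\sum\lambda_i<Q$. By $p$-regularity, there is $z$ with $\ell_i(z)=-\varepsilon$ for all $i\in I_0(h)$, and (10) gives $\ell_0(z)>0$.

Write $x_k=t_kv_k+t_k^2z$, so that $v_k\to h$. Feasibility and (6) give

$$P_i(v_k)\ge\varepsilon t_k+o(t_k),\qquad i\in I_0(h).$$

For the other indices, $P_i(v_k)\to P_i(h)>0$. Hence $v_k\in A_g\subset A_f$ for large $k$. Now (5) yields $f(x_k)\ge t_k^2(\ell_0(z)+o(1))$, a contradiction.

(2) Suppose that the $x_k$ are local minimizers. We may assume that they have the same active set $J$, and then $J\subset I_0(h)$ by (6). Since

$$a_i^k:=(p_i-1)!\,t_k^{1-p_i}g_i'(x_k)\to a_i,$$

the LICQ holds at $x_k$ for large $k$. The KKT theorem gives $f'(x_k)=\sum_{i\in J}\mu_i^ka_i^k$. The limit vectors are independent, so the $\mu_i^k$ converge to numbers $\mu_i$ with $f'(0)=\sum_{i\in J}\mu_ia_i$.

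Because $a_ih=p_iP_i(h)=0$ for $i\in J$, we have $h\in K$. By independence, the vector $\lambda$ in (10) is $\mu$ extended by zeros.

Taylor's formula for $g_i$ and $g_i'$ gives

$$g_i'(x)x-p_ig_i(x)=\frac{g_i^{(p_i+1)}(0)[x]^{p_i+1}}{(p_i+1)!}+o(\|x\|^{p_i+1}).$$

Thus $a_i^kx_k=t_k^2\ell_i(0)+o(t_k^2)$ for $i\in J$. In the same way, $f'(x_k)x_k-f(x_k)=t_k^2\ell_0(0)+o(t_k^2)$. Consequently,

$$f(x_k)=t_k^2\Big(\sum_{i\in J}\lambda_i\ell_i(0)-\ell_0(0)\Big)+o(t_k^2)=-Qt_k^2+o(t_k^2),$$

which contradicts the first assertion. ∎

## 5. Examples

**Example 5.1.** For a real parameter $\alpha$, consider

$$\underset{x\in\mathbb{R}^2}{\text{minimize}}\ x_2+\alpha x_1^2\quad\text{subject to}\quad x_2(x_1^2+x_2^2)-x_1^4\ge0.$$

Here $p=3$, $P_1(v)=2v_2\|v\|^2$, and $A_g=A_f=\{v\mid v_2\ge0\}$. The unit vectors of $K$ are $h=(\pm1,0)$. For both of them,

$$\ell_1(z)=2z_2-2,\qquad \ell_0(z)=z_2+\alpha=(1+\alpha)+\tfrac12\ell_1(z).$$

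The constraint is $3$-regular. The points $th$, $t>0$, are infeasible, but $th+t^2z$ is feasible for small $t>0$ whenever $z_2>1$.

By Theorem 3.1, the origin is not a local minimizer if $\alpha<-1$. By Theorem 4.1, it is an isolated local minimizer if $\alpha>-1$, although it has no KKT multiplier.

The next example explains why Theorems 4.4 and 4.5 of [4] are not among the results reproved here.

**Example 5.2.** Minimize $-x$ on $\mathbb{R}$ subject to $g_1(x)=x\ge0$ and $g_2(x)=x\ge0$. In the notation of [4],

$$\bar F(x,s)=(x-s_1^2,\ s_1^2-s_2^2).$$

The unit vectors satisfying condition (51) of [4] have $h_x=0$ and $h_{s_1}^2=h_{s_2}^2\ne0$, and $\bar F$ is $2$-regular with respect to each of them. The remaining hypotheses of the two theorems concern directions with $h_x\ne0$ and hold vacuously. Yet $0$ is not a local minimizer, so these two statements fail as printed.

## 6. Comparison with other work and concluding remarks

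The proof of [4, Theorem 3.4] has a separate argument for (7) and then distinguishes the cases $I_0(h)=\emptyset$ and $I_0(h)\ne\emptyset$. In the second case it cites Farkas' lemma, whose hypothesis is asserted without proof, and the generalized Lyusternik theorem. Our proof obtains all three conclusions from one family of explicit arcs, with no case distinction and with neither cited result. It never solves a nonlinear equation, so no remainder of a Lyusternik curve has to be estimated. Its only ingredients are Lemmas 2.2 and 2.3.

Arcs of the form $th+t^{3/2}z$ already occur in [4]. Along them, the term $a_iz$ dominates the derivative of order $p+1$, so they detect only first-order information. With the exponent $2$, both terms enter the same affine function $\ell_i$. This also accounts for the factor $2/(p(p+1))$ in (9).

The proof of [4, Theorem 4.3] writes $x_k=th+\xi_k$ and omits terms of order $\|\xi_k\|^2/t$. The stated estimate $\|\xi_k\|=o(t)$ does not by itself make these terms $o(t^2)$. Our proof avoids them by applying (7) to the nearby directions $v_k$.

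The individual tools are known. Parabolic arcs are used in [3] and, together with linear programming duality, in [8]. An expansion of the constraints to second order, as in [8], carries no information when $p\ge3$, which is why we use the rescaled expansion (6). The proof of Theorem 3.3 combines the blowing-up of [7] with the classical device of adjoining the objective function to the constraints (see, for example, [11]). The normalized sequences in Theorem 4.1 are standard, and for regular constraints the isolation of a minimizer under second-order conditions is due to Robinson [13]. Our contribution is the reduction of the $p$-th order conditions to (4)–(6) and Lemma 2.3.

Necessary conditions for $p=2$ were obtained by Izmailov [9] and by Izmailov and Solodov [10], and for inclusions into general closed convex sets in [1]. The later paper [5] develops higher-order conditions for inequality constraints further, including results in Banach spaces. We have not consulted the full texts of these four papers, and our step-by-step comparison is with [4], which contains the simplest earlier proof for arbitrary $p$ known to us.
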